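# Support Recovery via Weighted ℓ₁ Minimization: A Short Leave-One-Out Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang, Mitra, Huang and Michelusi stated a sample complexity theorem for support recovery by weighted ℓ₁ minimization from noisy Gaussian measurements. We give a proof that uses only monotonicity of the subdifferential and scalar Gaussian and chi-square tails. It needs no singular value estimate and no concentration on the sphere. The published statement is false in its full generality, so two corrections are made: the coordinates not required to vanish number at most 7/8 of the measurements, and one term is added to the failure probability. The sample size inequality, the threshold and both conclusions are kept. The added term is absorbed whenever the weights are comparable, and the published statement then follows exactly. We also show that 7/8 cannot be raised to 8/9, and that the exponent of the added term is optimal up to a constant.**

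***Index Terms*—Weighted ℓ₁ minimization, support recovery, sample complexity, leave-one-out, dual certificate.**

## I. Introduction

Let a sparse signal $x^*\in\mathbb R^n$ be observed through $m<n$ measurements

$$y=Ax^*+z, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ has i.i.d. $\mathcal N(0,1)$ entries and $z\sim\mathcal N(0,\sigma^2I)$ is independent of $A$, with $\sigma>0$. The task is to identify the support $\mathcal S\ne\emptyset$ of $x^*$ and the signs on it. Prior knowledge of the support can be expressed through fixed weights $w_i\ge0$ in the program

$$\hat x\in\arg\min_x\ \frac1{2m}\|Ax-y\|^2+h\sum_{i=1}^n w_i|x_i|,\qquad h>0. \tag{2}$$

This paper gives a short derivation of the number of measurements that suffices for (2) to succeed.

### A. Prior Work on Weighted ℓ₁ Minimization

For unit weights and $|\mathcal S|=k$, Wainwright [2] located the threshold for signed support recovery at $2k\log(n-k)$ measurements. Dossal *et al.* [3] obtained explicit constants. Zhang, Mitra, Huang and Michelusi considered positive weights in [4] and arbitrary nonnegative weights in [1].

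To state the main theorem of [1], fix a nonempty set $\mathcal V\subseteq\mathcal S^c$ on which the weights are positive, and write

$$\mathcal J=\mathcal V^c,\quad d=|\mathcal J|,\quad N=|\mathcal V|,\quad \omega=\min_{i\in\mathcal V}w_i,\quad \tau=\max_{i\in\mathcal J}w_i,\quad \Lambda=\min_{i\in\mathcal S}|x_i^*|.$$

For a threshold $g$, the two conclusions of interest are:

**(a)** If $\Lambda>g$, then $\operatorname{sign}(\hat x_i)=\operatorname{sign}(x^*_i)$ for all $i\in\mathcal S\cup\mathcal V$.

**(b)** If $\Lambda>2g$, then soft-thresholding $\hat x$ at level $g$ gives a vector with the support and signs of $x^*$.

The *published statement* [1, Theorem 1] takes

$$g=c_1\tau h+20\sigma\sqrt{\frac{\log d}{m}}. \tag{3}$$

It assumes that $m>d$ and that, for a fixed $\epsilon>0$,

$$mh^2\omega^2>2(1+\epsilon')\bigl(\sigma^2+h^2\|w_{\mathcal J}\|^2\bigr)\log N,\qquad \epsilon'=\max\{\epsilon,\,8\sqrt{d/m}\}. \tag{4}$$

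It asserts that, for suitable positive constants $c_1,c_2,c_3$, conclusions (a) and (b) hold with probability greater than

$$1-c_2e^{-c_3L},\qquad L=\min\{m\epsilon^2,\,d,\,\log N\}. \tag{5}$$

Inequality (4) is [1, (12)] after substituting $\xi k=\|w_{\mathcal J}\|^2$ and $\eta=\xi/\omega^2$.

The proofs in [1]–[4] express a candidate solution through an inverse Gram matrix and bound its noise and bias parts separately. For this, [1] imports from [2] a spectral norm bound and an ℓ∞ bound for inverse Wishart matrices. The proof in [3] uses extreme singular values and concentration on the sphere. The case $\mathcal J\ne\mathcal S$ has a further difficulty: the subgradient on $\mathcal J\setminus\mathcal S$ depends on $A$, so estimates for a fixed vector do not apply to it.

Our ingredients have precedents.

- Solving a restricted problem and checking the other coordinates is the primal-dual witness method of [2].
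- The certificate $p$ below is that of Fuchs [5], formed on $\mathcal J$. The chi-square law governing its norm is used in [3].
- Comparing a regularized solution with such a certificate is the source condition argument of Burger and Osher [6]; see also [7, (14)].
- Fixing one coordinate at its true value, in order to remove one column, is the leave-one-out device of Javanmard and Montanari [8]. They use it for the debiased Lasso, together with restricted eigenvalue bounds. A related ℓ∞ bound for the Lasso is [9, Theorem 5.1].

### B. Contributions

1) We show that these ideas combine into a proof with no matrix concentration. One scalar $\Gamma_i$ controls coordinate $i$, whether $i$ lies in $\mathcal V$ or in $\mathcal J$. It is conditionally Gaussian, and one inequality bounds all $n$ variances. Noise and bias are treated together, and the random subgradient drops out by monotonicity.

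2) We determine how much of the published statement is true. **It is false as printed, so what we prove is a corrected form.** Theorem 1 keeps (3), (4), (a) and (b), assumes $d\le7m/8$, and adds one term to the failure probability. Corollary 1 recovers (5) under an explicit condition, which holds for instance if $\omega\le3\tau$. Proposition 1 shows that both corrections are necessary and sharp up to constants. The remaining range $7m/8<d<m$ is covered by the general bound of Lemma 2.

### C. Organization and Notation

Section II states the results, and Section III concludes. Appendices A–C contain the entire proof of the theorem. Appendix D contains the lower bounds, on which that proof does not depend.

The $i$-th column of $A$ is $A_i$, and a set used as a subscript selects columns or entries. An unmarked norm is Euclidean, $[n]=\{1,\dots,n\}$, and $\operatorname{sign}(0)=0$. The letter $G$ denotes a standard normal variable. We put $\lambda_i=mhw_i$.

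## II. Sample Complexity Analysis for Weighted ℓ₁ Minimization

### A. Support Recovery Conditions

Here $A$ and $z$ are fixed, and $A_{\mathcal J}$ has full column rank. Program (2) minimizes

$$F(x)=\tfrac12\|y-Ax\|^2+\sum_j\lambda_j|x_j|. \tag{6}$$

Let $\bar x$ minimize $F$ subject to $x_{\mathcal V}=0$. For $i\in[n]$, let $x^{(i)}$ minimize $F$ subject to $x_{\mathcal V}=0$ and $x_i=x_i^*$. These minimizers exist and are unique, because $F$ is coercive and strictly convex on $\{x_{\mathcal V}=0\}$. Note that $x^{(i)}=\bar x$ for $i\in\mathcal V$. Set

$$\bar r=y-A\bar x,\qquad r^{(i)}=y-Ax^{(i)},\qquad \Gamma_i=A_i^Tr^{(i)}.$$

For $i\in\mathcal J$, let $D_i$ be the squared distance from $A_i$ to the span of the other columns of $A_{\mathcal J}$. Define $b\in\mathbb R^{\mathcal J}$ by $b_j=\lambda_j\operatorname{sign}(x_j^*)$.

*Lemma 1:* (**Leave-One-Out Conditions**): Let $p$ be any vector with $A_{\mathcal J}^Tp=b$.

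(i) For every $i\in[n]$, $\ \|r^{(i)}\|^2\le\|z\|^2+\|p\|^2$.

(ii) For every $i\in\mathcal J$, $\ D_i\,|\bar x_i-x_i^*|\le\lambda_i+|\Gamma_i|$.

(iii) If $|\Gamma_i|<\lambda_i$ for every $i\in\mathcal V$, then $\bar x$ is the unique solution of (2).

Appendix A contains the proof.

*Remark 1:* Under the constraints defining $x^{(i)}$,

$$y-Ax=z-\sum_{j\in\mathcal J\setminus\{i\}}A_j(x_j-x_j^*).$$

Hence $r^{(i)}$ is a function of $z$ and of the columns indexed by $\mathcal J\setminus\{i\}$. In the random model it is independent of $A_i$.

### B. Sample Complexity Analysis

From now on $A$ and $z$ are Gaussian as in (1). Lemma 1 and a union bound give the following estimate.

*Lemma 2:* (**Error Bound for Every $m>d$**): Let $m>d$, $0<\delta\le1$ and $t\ge0$. Put $\nu=m-d+1$ and

$$R^2=(1+\delta)\,m\Bigl(\sigma^2+\frac m\nu h^2\|w_{\mathcal S}\|^2\Bigr). \tag{7}$$

Outside an event of probability at most

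$$(d+2)e^{-\nu\delta^2/16}+Ne^{-(mh\omega)^2/(2R^2)}+de^{-t^2/2}, \tag{8}$$

the solution of (2) is unique, vanishes on $\mathcal V$, and satisfies

$$\|\hat x-x^*\|_\infty\le\frac{1+\delta}{\nu}\,(mh\tau+tR). \tag{9}$$

Appendix B contains the proof.

The main theorem follows by choosing $\delta$ and $t$. For a threshold $g$, define

$$\rho^2=\sigma^2+8h^2\|w_{\mathcal S}\|^2,\qquad \Theta=\frac{mg^2}{200\rho^2}. \tag{10}$$

*Theorem 1:* Suppose that (4) holds and $d\le7m/8$. Let $g$ be given by (3) with $c_1=120$, or more generally let $g\ge120\tau h$. There are $c_2,c_3>0$, depending only on $\epsilon$, such that with probability greater than

$$1-c_2e^{-c_3\min\{m,\,\log N\}}-de^{-\Theta} \tag{11}$$

the solution of (2) is unique, $\hat x_{\mathcal V}=0$, and $\|\hat x-x^*\|_\infty\le g$. On this event (a) and (b) hold.

*Corollary 1:* In the setting of Theorem 1, suppose that $\Theta\ge2L$. Then (a) and (b) hold with the published probability (5), with constants depending only on $\epsilon$. The condition $\Theta\ge2L$ holds whenever $g\ge40\omega h$, and in particular whenever $\omega\le3\tau$.

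Appendix C contains both proofs.

*Remark 2:* For unit weights and $N\ge2$, we have $\omega=\tau$, and (4) forces $m>2d\log2>8d/7$. Neither correction then imposes anything. If $d\le7m/8$ and $\omega\le K\tau$ with $K\ge3$, the published statement holds with $c_1=40K$. For arbitrary weights and $d\le7m/8$, it holds with $c_1=120$ once $\tau$ in (3) is replaced by $\max\{\tau,\omega/3\}$.

*Remark 3:* The proof gives more than [1] claims in two respects. It uses (4) only with $\|w_{\mathcal S}\|$ in place of $\|w_{\mathcal J}\|$, so the weights on $\mathcal J\setminus\mathcal S$ need not enter that inequality. Also, when $g\ge40\omega h$, the failure probability tends to zero as $m,N\to\infty$ even if $d$ stays bounded.

### C. Discussion and Sharpness of Theorem 1

*Proposition 1:* (**Failure Conditions**):

(i) There are absolute constants $c,C>0$ with the following property. Let $m\ge C$, $d\le7m/8$ and $|\mathcal S|\ge2$, and let $g>0$ satisfy $\Theta\le cm$. Then there is a signal with support $\mathcal S$ and $\Lambda=3g$ for which (a) fails with probability at least $ce^{-C\Theta}$.

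(ii) There are instances satisfying (4), with $d=8m/9$, $\tau=\omega$ and $L\to\infty$, in which the probability of correct signs on $\mathcal S\cup\mathcal V$ tends to zero, however large $\Lambda$ is.

(iii) Even for unit weights, (5) requires $c_3\le2\epsilon$. Thus $c_3$ must depend on $\epsilon$.

Appendix D contains the proof.

Corollary 1 and part (i) settle, up to a constant factor in $g$, when (5) is valid in the setting of Theorem 1 with $|\mathcal S|\ge2$. If $\Theta\ge\gamma L$ for a constant $\gamma\in(0,2]$, then (5) holds after multiplying $g$ by $\sqrt{2/\gamma}$. If $L\to\infty$ and $\Theta/L\to0$, then (5) fails for some signals, whatever $c_2$ and $c_3$ are.

The second alternative does occur under the hypotheses of [1]. In both examples below, $\mathcal J=\mathcal S$, $\sigma=h=1$ and $d\to\infty$, and $g$ is given by (3) with any fixed $c_1$.

*1) $w_i>0$ case:* Take $m=2d$ and $N=d^2$. Put weight $1$ on $\mathcal S$, and on $\mathcal V$ a common weight large enough for (4). Then $\Theta$ is bounded while $L\to\infty$. For the signals in part (i), the failure probability stays bounded away from zero, although (5) says that it vanishes.

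*2) $w_i\ge0$ case:* Take $m=d^2$ and $N=\lceil e^d\rceil$, with weight $0$ on $\mathcal S$ and weight $1$ on $\mathcal V$. For large $d$, (4) holds, $L=d$ and $\Theta=2\log d$. The worst-case failure probability lies between $cd^{-2C}$ and $O(1/d)$. It is therefore polynomial in $d$, whereas (5) is exponential.

*Remark 4:* These failures can be traced to three steps of [1]. Its bound (58) on the inverse Gram matrix is not valid for all $d<m$. Its bound (70) assigns probability $e^{-\Omega(m)}$ to a deviation of $O(\sqrt{\log d})$ standard deviations. Its bound (72) needs more measurements than (4) provides when $\omega/\tau$ is large.

## III. Conclusions

Support recovery by weighted ℓ₁ minimization reduces to bounding $n$ conditionally Gaussian scalars. One use of monotonicity bounds their variances, and a second turns them into coordinatewise error bounds. This proves the theorem of [1] with two corrections, neither of which can be omitted.

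## Appendix A: Proof of Lemma 1

*Proof:* Let $\partial_j(s)\subseteq[-\lambda_j,\lambda_j]$ be the subdifferential of $\lambda_j|\cdot|$ at $s$. It is monotone:

$$(s-s')(u-u')\ge0\quad\text{for }u\in\partial_j(s),\ u'\in\partial_j(s').$$

If $x$ is one of the constrained minimizers and $r$ is its residual, then $A_j^Tr\in\partial_j(x_j)$ for each unconstrained coordinate $j$. Also $A_j^Tp=b_j\in\partial_j(x_j^*)$ for $j\in\mathcal J$.

(i) Write $x=x^{(i)}$ and $r=r^{(i)}$. Since $z-r=A(x-x^*)$, monotonicity gives

$$\langle z-r,\,r-p\rangle=\sum_{j\in\mathcal J\setminus\{i\}}(x_j-x_j^*)(A_j^Tr-b_j)\ge0.$$

Therefore

$$\|z\|^2+\|p\|^2-\|r\|^2=2\langle z-r,\,r-p\rangle+\|z+p-r\|^2\ge0.$$

(ii) Put $\Delta=\bar x_i-x_i^*$ and $v=A(\bar x-x^{(i)})=r^{(i)}-\bar r$. Then

$$\|v\|^2=\sum_{j\in\mathcal J}(\bar x_j-x_j^{(i)})(A_j^Tr^{(i)}-A_j^T\bar r)\le\Delta\,A_i^Tv, \tag{12}$$

because each term with $j\ne i$ is nonpositive by monotonicity. The vector $v$ equals $\Delta A_i$ plus a combination of the other columns of $A_{\mathcal J}$, so $\|v\|^2\ge D_i\Delta^2$. Moreover $|A_i^Tv|=|\Gamma_i-A_i^T\bar r|\le|\Gamma_i|+\lambda_i$. Substituting both bounds into (12) proves (ii).

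(iii) Expand the square in $F$ about $\bar x$. Use the subgradient inequality for $j\in\mathcal J$, and $A_j^T\bar r=\Gamma_j$ for $j\in\mathcal V$. For every $x$, this gives

$$F(x)-F(\bar x)\ge\tfrac12\|A(x-\bar x)\|^2+\sum_{j\in\mathcal V}(\lambda_j-|\Gamma_j|)\,|x_j|.$$

The right side is positive unless $x_{\mathcal V}=0$ and $A(x-\bar x)=0$, that is, unless $x=\bar x$. ∎

## Appendix B: Proof of Lemma 2

We use two scalar tail bounds. The first is $\mathbb P(|G|\ge t)\le e^{-t^2/2}$ for $t\ge0$. The second is that, for $X\sim\chi^2_\nu$ and $0<\delta\le1$,

$$\mathbb P\bigl(X>(1+\delta)\nu\bigr)\le e^{-\nu\delta^2/16},\qquad \mathbb P\Bigl(X<\frac{\nu}{1+\delta}\Bigr)\le e^{-\nu\delta^2/16}. \tag{13}$$

Indeed, by [10, Lemma 1], each of the events $X\ge\nu+2\sqrt{\nu u}+2u$ and $X\le\nu-2\sqrt{\nu u}$ has probability at most $e^{-u}$. Taking $u=\nu\delta^2/16$ gives (13).

*Proof:* Almost surely $A_{\mathcal J}$ has full column rank. Conditioning on the other $d-1$ columns shows that each $D_i$ is $\chi^2_\nu$.

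To construct $p$, fix an orthogonal matrix $U$ with $b=\|b\|Ue_1$, where $e_1$ is the first coordinate vector. The matrix $B=A_{\mathcal J}U$ is again standard Gaussian. Let $q$ be the component of its first column orthogonal to its other columns. Then $D_0=\|q\|^2$ is also $\chi_\nu^2$, and $B^Tq=D_0e_1$. Hence $p=\|b\|q/D_0$ satisfies

$$A_{\mathcal J}^Tp=b,\qquad \|p\|^2=\frac{m^2h^2\|w_{\mathcal S}\|^2}{D_0}. \tag{14}$$

By (13), outside an event of probability $(d+2)e^{-\nu\delta^2/16}$, we have $\|z\|^2\le(1+\delta)m\sigma^2$ and $D_i\ge\nu/(1+\delta)$ for all $i\in\mathcal J\cup\{0\}$. Lemma 1(i) then gives $\|r^{(i)}\|\le R$ for every $i\in[n]$.

By Remark 1, the law of $\Gamma_i$ given $r^{(i)}$ is $\mathcal N(0,\|r^{(i)}\|^2)$. Thus, for $s\ge0$,

$$\mathbb P\bigl(|\Gamma_i|\ge s,\ \|r^{(i)}\|\le R\bigr)\le e^{-s^2/(2R^2)}.$$

Take $s=mh\omega$ for $i\in\mathcal V$ and $s=tR$ for $i\in\mathcal J$. All the exceptional events together have probability at most (8). Outside them, Lemma 1(iii) shows that $\bar x$ is the unique solution, and Lemma 1(ii) gives (9). ∎

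## Appendix C: Proof of Theorem 1 and Corollary 1

*Proof of Theorem 1:* Choose $\delta\in(0,0.1]$, depending only on $\epsilon$, with $(1+\delta)^2\le1+\epsilon/128$. Apply Lemma 2 with $t=\sqrt{2\Theta}=g\sqrt m/(10\rho)$.

Put $\kappa=m/\nu$, so that $1\le\kappa<8$. Since $\sqrt{d/m}\le\sqrt{7/8}<15/16$,

$$\kappa-1=\frac{d-1}{\nu}\le\frac{8d}{m}\le\frac{15}{16}\epsilon',\qquad\text{so}\qquad 1+\epsilon'\ge\kappa+\frac{\epsilon}{16}\ge\kappa(1+\delta)^2.$$

Also $R^2\le(1+\delta)\kappa m(\sigma^2+h^2\|w_{\mathcal S}\|^2)$. With (4), these inequalities give

$$\frac{(mh\omega)^2}{2R^2}\ge(1+\delta)\log N.$$

Hence (8) is at most $3me^{-m\delta^2/128}+N^{-\delta}+de^{-\Theta}$, which yields (11).

Next, $R^2\le1.1\,m\rho^2$ and $h\tau\le g/120$. The right side of (9) is therefore at most

$$8.8\Bigl(\frac1{120}+\frac{\sqrt{1.1}}{10}\Bigr)g\le g.$$

If $\Lambda>g$, an error of at most $g$ changes no sign on $\mathcal S$. Since $\hat x_{\mathcal V}=0$, this proves (a). If $\Lambda>2g$, then also $|\hat x_i|>g$ on $\mathcal S$ and $|\hat x_i|\le g$ off $\mathcal S$, which proves (b). ∎

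*Proof of Corollary 1:* From $n>m$ we get $N>m-d\ge d/7$. Also $d\le e^d$ and $d\le m\le\epsilon^{-2}e^{m\epsilon^2}$. Thus $d\le\max\{7,\epsilon^{-2}\}e^L$, and $\Theta\ge2L$ implies

$$de^{-\Theta}\le\max\{7,\epsilon^{-2}\}\,e^{-L}.$$

As $L\le\min\{m,\log N\}$, (11) implies (5).

Finally, (4) gives $mh^2\omega^2\ge\frac14\rho^2\log N$. If $g\ge40\omega h$, then $\Theta\ge8mh^2\omega^2/\rho^2\ge2\log N\ge2L$. In this case $de^{-\Theta}\le7/N$, as used in Remark 3. ∎

## Appendix D: Proof of Proposition 1

*Proof:* A solution of (2) with correct signs on $\mathcal S\cup\mathcal V$ vanishes on $\mathcal V$, so it equals $\bar x$.

(i) Choose $i\in\mathcal S$ of least weight and put $\mathcal S'=\mathcal S\setminus\{i\}$. Then $\|w_{\mathcal S'}\|^2\ge\|w_{\mathcal S}\|^2/2$. Set $x_i^*=3g$, and set $x_j^*=M\ge3g$ for $j\in\mathcal S'$.

We first show that

$$\Gamma_i<-x_i^*\|A_i\|^2\quad\Longrightarrow\quad\bar x_i\le0. \tag{15}$$

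Suppose that the left side holds and $\bar x_i>0$. Then $A_i^T\bar r=\lambda_i$, so $A_i^Tv\le\Gamma_i<0$ in the notation of (12). The Cauchy–Schwarz inequality and (12) give $(A_i^Tv)^2\le\|A_i\|^2\Delta\,A_i^Tv$. Dividing by the negative number $A_i^Tv$ yields

$$\|A_i\|^2\Delta\le A_i^Tv<-x_i^*\|A_i\|^2.$$

Hence $\bar x_i=x_i^*+\Delta<0$, a contradiction.

Next we bound $\|r^{(i)}\|$ from below. By Lemma 1(i), $\|A(x^{(i)}-x^*)\|\le2\|z\|+\|p\|$, and this bound does not depend on $M$. Since $A_{\mathcal J}$ is almost surely injective, we can fix $M$ so large that $x^{(i)}$ is positive on $\mathcal S'$ with probability at least $0.9$. On that event $A_{\mathcal S'}^Tr^{(i)}=\lambda_{\mathcal S'}$, so

$$\|\lambda_{\mathcal S'}\|^2\le\|A_{\mathcal S'}\lambda_{\mathcal S'}\|\,\|r^{(i)}\|.$$

Here $\|A_{\mathcal S'}\lambda_{\mathcal S'}\|^2$ has law $\|\lambda_{\mathcal S'}\|^2\chi_m^2$. In addition, $\|r^{(i)}\|^2$ is at least the squared distance from $z$ to the range of $A_{\mathcal J}$, which has law $\sigma^2\chi^2_{m-d}$. Apply (13) with $\delta=1$. For $m$ above an absolute constant, with probability at least $1/2$,

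$$\|r^{(i)}\|^2\ge\max\Bigl\{\frac{mh^2\|w_{\mathcal S}\|^2}{4},\ \frac{m\sigma^2}{16}\Bigr\}\ge\frac{m\rho^2}{49}. \tag{16}$$

Condition on a value of $r^{(i)}$ satisfying (16). Then $\Gamma_i=G\|r^{(i)}\|$ and $\|A_i\|^2=G^2+X$, where $X\sim\chi^2_{m-1}$ is independent of $G$. Put

$$s=63g\sqrt m/\rho=63\sqrt{200\,\Theta}.$$

For $c$ small and $C$ large, the hypotheses give $(s+1)^2\le m$. The event $\{-s-1<G<-s,\ X\le2m\}$ has probability at least $\frac12(2\pi)^{-1/2}e^{-s^2-1}$. On it,

$$\Gamma_i<-9gm\le-x_i^*\|A_i\|^2.$$

By (15), conclusion (a) fails with probability at least $ce^{-C\Theta}$.

(ii) We begin with a bound for the case where $\mathcal J=\mathcal S$ and all weights on $\mathcal V$ equal $\omega$. Correct signs require $A_{\mathcal J}^T\bar r=b$ and $|\Gamma_j|\le mh\omega$ for all $j\in\mathcal V$. The first requirement implies $\|\bar r\|\ge\|p\|$, because the vector $p$ in (14) lies in the range of $A_{\mathcal J}$ and is thus the solution of least norm. Given $(A_{\mathcal J},z)$, the variables $\Gamma_j$ with $j\in\mathcal V$ are i.i.d. $\mathcal N(0,\|\bar r\|^2)$. Therefore

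$$\mathbb P(\text{correct signs}\mid A_{\mathcal J},z)\le e^{-NQ(u)},\qquad u^2=\frac{\omega^2D_0}{\|w_{\mathcal S}\|^2}, \tag{17}$$

where $Q(u)=\mathbb P(|G|>u)=e^{-(1+o(1))u^2/2}$ as $u\to\infty$. By (13), $D_0=(1+o(1))\nu$ with probability tending to one as $\nu\to\infty$.

Now let $m\to\infty$ through multiples of $9$, with $d=8m/9$, $N=m^2$ and $\sigma=h=\epsilon=1$. Put weight $\omega=\sqrt{15.5\log N}$ on $\mathcal V$ and on one index of $\mathcal S$, and weight $1$ elsewhere. Then $\tau=\omega$ and $\|w_{\mathcal S}\|^2=(8/9+o(1))m$. Inequality (4) holds for large $m$, because

$$2\bigl(1+8\sqrt{8/9}\bigr)\cdot\tfrac89<15.2<15.5.$$

With probability tending to one, $u^2/2=(31/32+o(1))\log N$. Thus $NQ(u)\to\infty$ in probability, and (17) proves (ii).

(iii) Take unit weights, $\mathcal J=\mathcal S$, $\sigma=h=1$, $N=\lceil e^d\rceil$ and $m=\lceil2(1+2\epsilon)d^2\rceil$. For large $d$, (4) holds and $L=d$. With probability tending to one, $u^2/2=(1+2\epsilon+o(1))d$, so $NQ(u)=e^{-(2\epsilon+o(1))d}$. By (17), the failure probability is at least $e^{-(2\epsilon+o(1))L}$, whatever $\Lambda$ is. This forces $c_3\le2\epsilon$. ∎
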